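\documentclass[11pt,leqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage{parskip}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cK}{\mathcal K}
\newcommand{\cY}{\mathcal Y}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\title[Control by point forces carried by the flow]{Controllability of the Camassa--Holm equation by point forces carried by the flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

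\begin{abstract}
We consider conservative solutions of the dispersionless Camassa--Holm equation driven by Dirac forces attached to fluid particles. There is either a single force on the circle, or two forces on the line with the initial momentum supported between them. In both cases the states reachable from $u_0\in H^1$ in any given positive time are dense in $H^1$ if and only if $u_0$ is not a multipeakon. For $n$-peakons with nonzero unforced amplitudes, controllability is exact. It holds in any time, and also under any bound on the forces if enough time is allowed; in the latter case a time-optimal control exists. The trajectories may pass through collisions and wave breaking.
\end{abstract}
\maketitle

\section{Introduction}

In terms of the momentum $m=u-u_{xx}$, the Camassa--Holm equation \cite{CH} reads
\begin{equation}\label{ch}
m_t+um_x+2u_xm=0 .
\end{equation}
Let $G$ be the Green function of $1-\partial_x^2$ on the line or on the circle. A multipeakon is a finite, possibly empty, sum
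\[
u=2\sum_{j=1}^n p_j\,G(x-q_j).
\]
Equation \eqref{ch} preserves this form and reduces to a Hamiltonian system for $p_j,q_j$. A collision occurs when two peaks meet. It is the simplest case of wave breaking, in which $u$ stays bounded and $u_x$ does not.

Collisions were analysed in \cite{BSS}. The continuation past breaking which keeps the energy, called conservative, was constructed in \cite{BC}, and for multipeakons in \cite{HR}. Cie\'slak and Das \cite{CD} proposed to control \eqref{ch} by Dirac forces which travel with the peaks. For two peakons on the line and two opposite forces with a large enough bound, they showed that a collision can be produced, and they studied the fastest way to produce it.

Here we ask what such forces can do to an arbitrary wave. They seem very weak. If $y(t,\sigma)$ is the position of the particle $\sigma$ in a smooth flow, then $m(t,y)y_\sigma^2$ is constant in time for every unforced particle. Thus infinitely many conservation laws survive, whatever the control. Nevertheless, on the circle \emph{one force attached to one particle steers every $H^1$ datum which is not a multipeakon arbitrarily close to every $H^1$ target, in arbitrarily short time}. On the line two forces do the same, if the initial momentum is supported between them (Theorem \ref{T1}). The same forces steer an $n$-peakon exactly to any other $n$-peakon, or to a prescribed collision of two neighbours, provided that the unforced amplitudes are nonzero. Given enough time, arbitrarily weak forces suffice for this (Theorem \ref{T2}). All solutions are conservative.

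In Section 2 we write the problem as a Hamiltonian system in a Hilbert space, which is smooth through wave breaking, and we state the theorems. In Section 3 a state is encoded by an entire function $E$. In Section 4 we study the minimal time function. The main point there is that one force can reverse time, because it can turn the dynamics into a periodic flow of Hunter--Saxton type. In Section 5 we deduce that the zeros of $E$ can be moved at will, and we show that moving finitely many of them suffices to approach any target. Section 6 deals with multipeakons.

Earlier controllability results for the Camassa--Holm equation concern solutions which do not break, and forces which change the momentum of all the particles. Glass \cite{Gl} proved exact controllability on the circle with an infinite-dimensional force supported in an open set. Chowdhury, Dutta and Mondal \cite{CDM} proved approximate controllability in $H^s$, $s>3/2$, with three Fourier modes. Other finite particle systems with few forced particles are treated in \cite{Sa,MNR}.

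Several of our tools are known. Square-root Lagrangian variables are due to Lenells \cite{Le} and Lee \cite{Lee}. Section 4 uses the saturation method of \cite{JK,AS}; see \cite{KPS} for a Hamiltonian version. The link between conservative solutions and the inverse spectral theory of de Branges is developed in \cite{EK,EG}.

\section{Hamiltonian system for the equation with forces carried by the flow}

We add $\sum_i f_i(t)\delta(x-q_i(t))$ to the right-hand side of \eqref{ch}. In weak form,
\begin{equation}\label{pde}
u_t+uu_x+P_x=\sum_i f_i(t)\,G(x-q_i),\qquad P=G*(u^2+\tfrac12u_x^2),\qquad \dot q_i=u(t,q_i).
\end{equation}
There are two settings.
\begin{itemize}
\item[(C)] The circle $\R/L\mathbb Z$, $L>0$, with one force $f$ at a particle $q$. Both $u_0\in H^1$ and $q(0)$ are arbitrary.
\item[(L)] The line, with two independent forces $f_\pm$ at particles $q_\pm$. Here $q_-(0)<q_+(0)$, $u_0\in H^1(\R)$, and $u_0-u_0''$ is supported in $[q_-(0),q_+(0)]$.
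\end{itemize}

For $z=(r,s)^T\in L^2(0,1)^2$ put $\xi(\sigma)=\int_0^\sigma r^2$ and
\[
a=\int_0^1r^2,\quad b=\int_0^1rs,\quad c=\int_0^1s^2,\quad K=\int_0^1\xi rs,\quad N=\int_0^1\xi s^2 .
\]
In (C) the state space is $\cZ=\{z:a>0\}$, and
\[
H=\tfrac12(N+\beta ac),\qquad q=\log(\beta a),\qquad \beta=(e^L-1)^{-1}.
\]
In (L) the space $\cZ$ consists of all $(q_-,v,z)\in\R^2\times L^2(0,1)^2$, a state still being denoted by $z$, and
\[
H=\tfrac14v^2+\tfrac12(N+e^{q_-}c),\qquad q_+=\log(e^{q_-}+a).
\]
The Poisson bracket is $\{F,F'\}=\frac12\int_0^1(F_rF'_s-F_sF'_r)$, together with $\{q_-,v\}=1$ in (L). The field $\vec F$ is the one along which $\dot F'=\{F',F\}$. Our control system is
\begin{equation}\label{sys}
\dot z=\vec H-\sum_i f_i(t)\,\vec q_i .
\end{equation}

To recover the wave, extend $z$ to $\sigma\in\R$. In (C) set $r(\sigma+1)=e^{L/2}r(\sigma)$ and $s(\sigma+1)=e^{-L/2}s(\sigma)$. In (L) set $(r,s)=(1,0)$ for $\sigma>1$ and $(r,s)=\varphi(\sigma)(e^{q_-/2},ve^{-q_-/2})$ for $\sigma<0$, with any $\varphi>0$ such that $\int_{-\infty}^0\varphi^2=1$. Let
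\[
X=\int_{-\infty}^\sigma r^2,\quad Y=\int_\sigma^\infty s^2,\quad V=\int_{-\infty}^\sigma Xrs,\quad y=\log X,\quad U=V/X .
\]
The \emph{profile} $u$ of the state is defined by $u(y(\sigma))=U(\sigma)$. The forced labels $\sigma_i$ are the integers in (C), and $0,1$ in (L). On $(0,1)$, system \eqref{sys} reads
\begin{equation}\label{rs}
r_t=\tfrac12Xs,\qquad s_t=(\phi-\tfrac12Y)r,\qquad \phi(\sigma)=\sum_{\sigma_i>\sigma}\frac{f_i}{X(\sigma_i)} .
\end{equation}

Given $u_0$, let $y$ map $[0,1]$ affinely onto $[q(0),q(0)+L]$, respectively $[q_-(0),q_+(0)]$, and put
\begin{equation}\label{init}
X=e^y,\qquad r=\sqrt{X_\sigma},\qquad s=(u_0+u_0')(y)\,r/X,
\end{equation}
with $v=2u_0(q_-)$ in (L). This state has profile $u_0$, because $(Xu_0(y))_\sigma=Xrs$.

\begin{lemma}\label{rigid}
Let $I$ be an interval with no forced label in its interior. Let $z=\varphi z_*$ on $I$, where $z_*\in\R^2$, $\varphi>0$ and $\int_I\varphi^2=1$. Let $\bar X,\bar Y$ be the means of the values of $X,Y$ at the two ends of $I$. Then \eqref{rs} preserves this form, with
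\[
\dot r_*=\tfrac12\bar Xs_*,\qquad \dot s_*=(\phi-\tfrac12\bar Y)r_* .
\]
\end{lemma}
\begin{proof}
With $\chi=\int_{I\cap(-\infty,\sigma)}\varphi^2-\frac12$ we have $X=\bar X+\chi r_*^2$ and $Y=\bar Y-\chi s_*^2$. So \eqref{rs} holds if $\varphi_t=\frac12r_*s_*\chi\varphi$. This equation keeps $\varphi>0$ and $\int_I\varphi^2=1$.
\end{proof}

\begin{proposition}\label{weak}
The profile of every state lies in $H^1$, and
\begin{equation}\label{energy}
\|u\|_{H^1}^2+\int_{(0,1)\cap\{r=0\}}Xs^2=2H .
\end{equation}
For bounded measurable forces, \eqref{sys} has a unique global solution, which depends continuously on the initial state. Its profile solves \eqref{pde} in the sense of distributions. Moreover $\dot H=\sum f_iu(q_i)$, and $\|u\|_{H^1}^2=2H$ for almost every $t$.
\end{proposition}
\begin{proof}
We have $y_\sigma=r^2/X$ and $U_\sigma=rs-Uy_\sigma$. With $\mathfrak e=(Xs-Ur)^2/X$,
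\[
U_\sigma^2=y_\sigma\mathfrak e,\qquad U^2y_\sigma+\mathfrak e=Xs^2-(U^2)_\sigma .
\]
Hence $u$ is well defined, lies in $H^1$ and satisfies \eqref{energy}. Also
\begin{equation}\label{slope}
(u+u_x)(y)=Xs/r\qquad\text{where } r\ne0 .
\end{equation}

Along a local solution, \eqref{rs} holds for all $\sigma\in\R$. In (L) this uses Lemma \ref{rigid} with $I=(-\infty,0)$. Thus $X_t=V$, $y_t=U$ and $\dot H=\sum f_i\dot q_i=\sum f_iu(q_i)$. As $|u|\le C\sqrt H$, the quantities $H$ and $q_i$ are bounded on bounded time intervals. So is the norm of the state, and in (C) so is $1/a$. The vector fields are bounded and Lipschitz on such sets, so the solution is global.

Since $r_t=0$ almost everywhere on $\{r=0\}$, the integral in \eqref{energy} vanishes for almost every $t$. At such a time put $Z=X^{-1}\int_{-\infty}^\sigma(Vrs+\frac14X^2s^2)$. Using \eqref{slope} and integrating by parts, we get
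\[
(P+P_x)(y)=\tfrac12(XY+U^2),\qquad (P-P_x)(y)=2Z-\tfrac32U^2,
\]
while \eqref{rs} gives
\[
U_t=Z-\tfrac14XY-U^2+\sum_i f_iG(y-q_i)=-P_x(y)+\sum_i f_iG(y-q_i).
\]
For a test function $\psi$, differentiating $\int u\psi\,dx=\int U\psi(y)y_\sigma\,d\sigma$ in time now yields \eqref{pde}.
\end{proof}

By \emph{the conservative solution} of \eqref{pde} we mean the profile of the solution of \eqref{sys}, \eqref{init}. This is the forced version of the constructions in \cite{BC,Lee}.

By \eqref{slope}, $u_0$ is a multipeakon exactly when $s/r$ in \eqref{init} is a step function. Then $(0,1)$ splits into $k$ intervals on which $z=\varphi z_j$, as in Lemma \ref{rigid}. The profile and the functions $a,b,c,K,N$ do not depend on $\varphi$. By that lemma, $(z_1,\dots,z_k)$ solves the finite-dimensional version of \eqref{sys}, in which the integral in the bracket is replaced by a sum. We denote its state space by $\cZ_k$.

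Put $\omega_j=r_js_{j+1}-s_jr_{j+1}$. By \eqref{slope}, the amplitude of the peak between the intervals $j$ and $j+1$ is $-X\omega_j/(2r_jr_{j+1})$. Whatever the forces,
\[
\dot\omega_j=\tfrac14\,\omega_j\,(r_{j+1}s_{j+1}-r_js_j).
\]

\begin{definition}
Let $n\ge2$. Put $k=n$ in (C) and $k=n-1$ in (L). The space $\cP_n$ of \emph{$n$-peakon states} is the invariant open subset of $\cZ_k$ on which all $z_j$ and all $\omega_1,\dots,\omega_{k-1}$ are nonzero. We identify states which differ by signs of the $z_j$ or, in (C), by a translation through a multiple of $L$.
\end{definition}

The states with all $r_j\neq0$ are exactly the $n$-peakons with distinct peaks and nonzero unforced amplitudes. One peak is forced in (C), and the two outer peaks in (L). If $r_j=0$, two neighbouring peaks are colliding, and the state records the energy concentrated there.

We can now state the main results.

\begin{thm}\label{T1}
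Consider setting {\rm(C)} or {\rm(L)}, and let $T>0$. The values $u(T)$ of the conservative solutions of \eqref{pde} with piecewise constant forces form a dense subset of $H^1$ if and only if $u_0$ is not a multipeakon.
\end{thm}

\begin{thm}\label{T2}
Consider setting {\rm(C)} or {\rm(L)}. Let $n\ge2$ and $z,z'\in\cP_n$.
\begin{itemize}
\item[i)] For every $T>0$, some piecewise constant forces steer $z$ exactly to $z'$ in time $T$.
\item[ii)] For every $\alpha>0$, some measurable forces with $|f_i|\le\alpha$ steer $z$ exactly to $z'$ in finite time. Among them there is a time-optimal choice.
\end{itemize}
\end{thm}

\begin{rem}
Breaking cannot be avoided in general. For $u_0\equiv1$ on the circle, $m>0$ away from $q$ until the wave breaks, and such profiles are not dense. Likewise, an unforced amplitude changes sign only in a collision. Also, the force $f_+$ cannot be dropped in Theorem \ref{T2}: if $f_+=0$, then $\dot b=\frac12e^{q_-}c\ge0$.
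\end{rem}

\section{Transfer matrix of the problem}

Everything in Sections 3 and 4, and Lemma \ref{move}, applies both to $\cZ$ and to $\cZ_k$. Let $J=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$ and $\Lambda=Jzz^T$. Define entire functions $A,B,C,D$ by
\[
M_\sigma=\lambda\Lambda M,\qquad M(0,\lambda)=I,\qquad M(\lambda):=M(1,\lambda)=\begin{pmatrix}A&C\\B&D\end{pmatrix}.
\]
Then $\det M=1$. On $\cZ_k$ we have $M=(I+\lambda\Lambda_k)\cdots(I+\lambda\Lambda_1)$, where $\Lambda_j=Jz_jz_j^T$. Up to $O(\lambda^3)$,
\begin{equation}\label{taylor}
\begin{gathered}
A=1-b\lambda+(\tfrac12b^2-N)\lambda^2,\qquad B=a\lambda+(2K-ab)\lambda^2,\\
D=1+b\lambda+(\tfrac12b^2-ac+N)\lambda^2 .
\end{gathered}
\end{equation}
The next identity is Sklyanin's bracket, see \cite{FT}. Throughout, $\theta=\lambda\mu/(\lambda-\mu)$.

\begin{lemma}\label{skl}
$\{M_{ij}(\lambda),M_{kl}(\mu)\}=\theta\,\big(M_{kj}(\lambda)M_{il}(\mu)-M_{il}(\lambda)M_{kj}(\mu)\big)$.
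\end{lemma}
\begin{proof}
Let $\Pi$ be the flip of $\C^2\otimes\C^2$ and let $\mathbf M(\sigma)=M(\sigma,\lambda)\otimes M(\sigma,\mu)$. The pointwise brackets of the entries of $\Lambda$ form the matrix $[\Pi,\Lambda\otimes I]=-[\Pi,I\otimes\Lambda]$. By variation of constants, the brackets in the lemma form the matrix
\[
\lambda\mu\,\mathbf M(1)\int_0^1\mathbf M^{-1}[\Pi,\Lambda\otimes I]\mathbf M
=\theta\,\mathbf M(1)\int_0^1(\mathbf M^{-1}\Pi\mathbf M)_\sigma=\theta\,[\Pi,\mathbf M(1)].
\]
This is the claim. On $\cZ_k$ the identity is immediate for one factor, and it passes to products by the Leibniz rule.
\end{proof}

For $a>0$ define functions $e_k,d_k,\ell_k,h_k$ of the state by
\begin{gather*}
\frac{aA}B=\frac1\lambda+\ell_1-b-e(\lambda),\qquad e(\lambda)=\sum_{k\ge0}e_k\lambda^{k+1},\qquad
\frac{aD}B=\frac1\lambda+\ell_1+b-\sum_{k\ge0}d_k\lambda^{k+1},\\
\log\frac B{a\lambda}=-\sum_{k\ge1}\frac{\ell_k}k\lambda^k,\qquad h(\lambda)=\frac{a^2}{B^2}=\sum_{k\ge0}h_k\lambda^{k-2}.
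\end{gather*}
Thus $h_0=1$, $h_1=2\ell_1$ and $h_2=\ell_2+2\ell_1^2$. Comparison with \eqref{taylor} confirms the constant terms above and gives
\begin{equation}\label{ids}
\ell_1=b-\frac{2K}a,\qquad N=e_0+\tfrac12\ell_2+\tfrac12(b-\ell_1)^2,\qquad S:=ac-b^2=e_0+d_0+\ell_2+\ell_1^2 .
\end{equation}

The following relations are the classical form of Drinfeld's relations for the Yangian of $\mathfrak{sl}_2$. Those among the $e_k$ are the Atiyah--Hitchin bracket, found for \eqref{ch} in \cite{Va}.

\begin{lemma}\label{rel}
The functions $e_k,d_k,\ell_k$ commute with $a$ and $b$, the $\ell_k$ commute with each other, and
\begin{gather*}
\{e_i,\ell_k\}=k\,e_{i+k-1},\qquad \{d_i,\ell_k\}=-k\,d_{i+k-1},\qquad \{e_i,d_k\}=h_{i+k+3},\\
\{e_0,e_1\}=e_0^2,\qquad \{e_0,e_2\}=2e_0e_1,\qquad \{e_1,e_2\}=e_1^2 .
\end{gather*}
\end{lemma}
\begin{proof}
Write $\mathsf a=A/B$ and $\mathsf d=D/B$ at $\lambda$, and mark values at $\mu$ by a tilde. Lemma \ref{skl} and $\det M=1$ give $\{B,\tilde B\}=0$ and
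\begin{gather*}
\{\mathsf a,\log\tilde B\}=\theta(\tilde{\mathsf a}-\mathsf a),\qquad \{\mathsf d,\log\tilde B\}=\theta(\mathsf d-\tilde{\mathsf d}),\\
\{\mathsf a,\tilde{\mathsf d}\}=\theta(B^{-2}-\tilde B^{-2}),\qquad \{\mathsf a,\tilde{\mathsf a}\}=-\theta(\mathsf a-\tilde{\mathsf a})^2 .
\end{gather*}
Letting $\mu\to0$ we get $\{\mathsf a,a\}=1$, $\{\mathsf d,a\}=-1$ and $\{B,a\}=0$. So the coefficients commute with $a$. The flow $(r,s)\mapsto(e^{t/2}r,e^{-t/2}s)$ of $b$ fixes $A$, $D$ and $B/a$, so they commute with $b$. The relations follow by comparing the terms with positive powers of both $\lambda$ and $\mu$. In particular, the last identity gives $\{e,\tilde e\}=-\theta(e-\tilde e)^2$.
\end{proof}

We shall use two classical results on canonical systems $\psi'=\lambda J\mathcal H\psi$, where $\mathcal H\ge0$ is a real symmetric $2\times2$ matrix function; see \cite{dB} and \cite[Chapters 4, 5]{Re}.
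\begin{itemize}
\item On a finite interval, the transfer matrix has exponential type $\int\sqrt{\det\mathcal H}$.
\item Let $\operatorname{tr}\mathcal H=1$ on $[0,\infty)$. The Weyl function is $W(\lambda)=\psi_1(0)/\psi_2(0)$, where $\psi\ne0$ is a solution with $\int\psi^*\mathcal H\psi<\infty$. By de Branges' theorem, $\mathcal H\mapsto W$ is a bijection onto the holomorphic maps of the upper half-plane $\C_+$ into $\overline{\C_+}\cup\{\infty\}$. It is a homeomorphism for locally uniform convergence of $W$ and of the primitive of $\mathcal H$.
\end{itemize}

Put $E=A-iB$ and $E^\#=A+iB$. Call a state \emph{regular} if $\xi(\sigma)>0$ for all $\sigma>0$. The states \eqref{init} are regular.

Let $\cE$ be the set of entire functions $F$ with $F(0)=1$, with no zeros in $\overline{\C_+}$, and with $|F|^{-2}\in L^1(\R,dx/(1+x^2))$. Convergence in $\cE$ means locally uniform convergence together with convergence of $|F|^{-2}$ in this $L^1$ space. Zeros are counted with multiplicity.

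\begin{lemma}\label{weyl}
Let $z$ be regular.
\begin{itemize}
\item[i)] $E$ belongs to $\cE$ and has zero exponential type. We have $|E^\#|\le|E|$ in $\C_+$, and $|(\lambda+i)E(\lambda)|$ is bounded away from zero for $\im\lambda\ge1$.
\item[ii)] If $E$ has at least two zeros, then $e_0>0$.
\item[iii)] $E'(0)=-b-ia$ and $\displaystyle c=a+\frac1\pi\,\mathrm{p.v.}\!\int_\R\frac{|E(x)|^{-2}-1}{x^2}\,dx$.
\item[iv)] Let $z^k$ be regular states, with the same $q_-,v$ as $z$ in {\rm(L)}, whose functions $E^k$ converge to $E$ in $\cE$. Then $H(z^k)\to H(z)$, and the profiles converge uniformly.
\end{itemize}
\end{lemma}
\begin{proof}
The type is zero since $\det zz^T=0$. Every solution of $\psi_\sigma=\lambda\Lambda\psi$ satisfies
\begin{equation}\label{mono}
\partial_\sigma\im(\psi_1\bar\psi_2)=-\im\lambda\,|z^T\psi|^2 .
\end{equation}
Hence $\im(A\bar B)\le0$ in $\C_+$, that is, $|E^\#|\le|E|$. As $A$ and $B$ have no common zeros, $E$ has no zeros in $\overline{\C_+}$.

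Reparametrize the canonical system with $\mathcal H=zz^T$ so that its trace is $1$, and continue it by $I/2$ beyond the length $a+c$. Its Weyl function is $W=(iD-C)/E$, because $M(W,1)^T=(i,1)^T/E$. By \eqref{mono}, $\im W\ge|E|^{-2}$ in $\C_+$, with equality on $\R$. The Herglotz representation of $W$ gives $E\in\cE$ and $\im W\le \mathrm{const}\,|\lambda+i|^2$ for $\im\lambda\ge1$. This proves i). Since $W(0)=i$, the representation reads
\begin{equation}\label{herg}
W(\lambda)=i+\kappa\lambda+\frac\lambda\pi\int_\R\frac{|E(x)|^{-2}-1}{x(x-\lambda)}\,dx,\qquad\kappa\ge0 .
\end{equation}
The function $W-\kappa\lambda$ is again a Weyl function. Adding $\kappa\lambda$ corresponds to an initial interval of length $\kappa$ on which $\mathcal H=\operatorname{diag}(0,1)$. So $\kappa=0$, by de Branges' theorem and regularity. Now iii) follows from $W'(0)=c-a+2ib$.

The function $e(\lambda)$ is obtained from the Herglotz function $-aA/B$ by removing the pole at $0$ and a real constant. If $e_0=e'(0)$ is not positive, then $e\equiv0$. In that case $A/B=i$ has just one root, which is simple. This proves ii).

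In iv), formula \eqref{herg} gives $W^k\to W$, and iii) gives $a^k+c^k\to a+c$. By de Branges' theorem the curves $\sigma\mapsto\int_0^\sigma z^k(z^k)^T$, parametrized proportionally to their trace, converge uniformly. Their variations are bounded. So the Stieltjes integrals which define $N$, $X$ and $V$ converge uniformly, and iv) follows.
\end{proof}

\section{The minimal time function}

Let $\Gamma_\vartheta$ be the flow of $b$ in (C) and of $b+v$ in (L). It translates the profile by $\vartheta$ and commutes with \eqref{sys}. Let $\mathcal R_T(z)$ be the set of states reachable from $z$ at time $T$ with piecewise constant forces. In (C) we include their images under $\Gamma_{L\mathbb Z}$. Put
\[
\tau(z,z')=\inf\Big\{T>0:\ z'\in\overline{\textstyle\bigcup_{0\le t\le T}\mathcal R_t(z)}\Big\}.
\]
This function is lower semicontinuous in $z'$. By continuous dependence on the initial state, it satisfies the triangle inequality.

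\begin{definition}
A smooth vector field $\cY$ has \emph{cost} at most $C_0$ on an open set if $\tau(z,e^{t\cY}z)\le C_0t$ for every arc of its flow, of duration $t\ge0$, in that set. It is \emph{free} if both $\cY$ and $-\cY$ have cost zero. The same words apply to a function $F$ through $\vec F$. If no set is named, it is the whole state space.
\end{definition}

\begin{lemma}\label{cost}
\leavevmode
\begin{itemize}
\item[a)] The cost is positively homogeneous, subadditive, and lower semicontinuous under locally uniform $C^1$ convergence of fields.
\item[b)] Sums, Lie brackets and smooth multiples of free fields are free. Hence smooth functions and Poisson brackets of free functions are free.
\item[c)] If $F$ is free and has a complete flow, then $F_0\circ e^{t\vec F}$ has the same cost as $F_0$.
\item[d)] In c), let $F_0$ have finite cost and put $F_{j+1}=\{F,F_j\}$. If $F_2$ is free and $F_3=0$, then $F_1$ is free.
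\item[e)] $H$ has cost at most $1$, and the forced positions $q_i$ are free.
\end{itemize}
\end{lemma}
\begin{proof}
Parts a) and b) follow from the two properties of $\tau$, continuous dependence for ordinary differential equations, and the product formulas for the flow of a sum and of a bracket. Multiplying a field by a function keeps each trajectory inside a trajectory of the original field. In c) the two flows are conjugate by $e^{t\vec F}$, which takes no time. In d) we have $F_0\circ e^{t\vec F}=F_0-tF_1+\frac12t^2F_2$. So the cost of $F_0-tF_1$ is bounded in $t\in\R$; divide by $|t|$ and let $t\to\pm\infty$. The same argument applies to $H-fq_i$, whose cost is at most $1$ for every constant $f$.
\end{proof}

Let $\Omega=\{e_0>0\}$ in (C) and $\Omega=\{a>0\}$ in (L).

\begin{proposition}\label{free}
The function $H$ and all Taylor coefficients of $A$ and $B$ are free on $\Omega$. In {\rm(L)}, so are $q_-$ and $v$.
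\end{proposition}
\begin{proof}
Steps 1--3 concern (C). The fields used there are bounded and Lipschitz wherever $a$, $1/a$ and $c$ are bounded. A flow is therefore complete if these three quantities stay bounded on bounded time intervals.

\emph{Step 1. Two motions of zero cost.} Put
\[
\gamma=\beta+\tfrac12,\qquad \nu=1-\frac1{4\gamma^2},\qquad w=b-\frac{\ell_1}{2\gamma},\qquad Q=\ell_2+\nu\ell_1^2 .
\]
By \eqref{ids},
\begin{equation}\label{Hsplit}
2H=(\gamma+\tfrac12)e_0+(\gamma-\tfrac12)d_0+\gamma Q+\gamma w^2 .
\end{equation}
Since $\{a,b\}=a$, we have $\{q,w\}=1$ and $\{q,H\}=\gamma w$. By Lemma \ref{cost} d), $w$ is free.

Let $\Phi_t$ be the flow of $-2\gamma w=\ell_1-2\gamma b$. It fixes $b$ and the $\ell_k$, and it multiplies $a,e_0,d_0$ by $e^{-2\gamma t},e^t,e^{-t}$. It is complete, because $c=(S+b^2)/a$. For $R>0$ put
\[
S_R=S\circ\Phi_{\log R}=Re_0+R^{-1}d_0+\ell_2+\ell_1^2 .
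\]
As $S\ge0$, we get $e_0,d_0\ge0$. The function $H\circ\Phi_t$ has cost at most $1$. Dividing it by $e^{|t|}$ and letting $t\to\pm\infty$, we see that $e_0$ and $d_0$ have cost zero.

\emph{Step 2. Reversal of time.} Take $e^t=\gamma R/(\gamma+\frac12)$. The coefficient of $d_0$ in $2H\circ\Phi_t$ is then $(\gamma^2-\frac14)/(\gamma R)$, which is less than $\gamma/R$. We may add a positive multiple of $d_0$ and subtract $\gamma w^2$. So $Re_0+R^{-1}d_0+Q$ has cost at most $2/\gamma$. This function equals $S_R-\ell_1^2/(4\gamma^2)$, and $\vec\ell_1=2\gamma(\vec b-\vec w)$. Hence
\[
\cY_R=\vec S_R-\gamma^{-1}\ell_1\vec b
\]
has cost at most $2/\gamma$, for every $R$. Its trajectories are those of $\vec S_R$, composed with time-dependent translations.

Along $\vec S$ the numbers $a,b,c$ are constant, and $\dot r=as-br$, $\dot s=bs-cr$. This motion has period $2\pi/\sqrt S$ when $S>0$. It is the great-circle flow by which Lenells \cite{Le} described the Hunter--Saxton equation. By conjugation, $\vec S_R$ has period $2\pi/\sqrt{S_R}$.

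Fix $z$ and $t>0$ such that $z'=e^{-t\vec e_0}z$ exists. We claim that $\tau(z,z')=0$. If $e_0(z)=0$, then $z$ is a minimum of $e_0$ and $z'=z$. Otherwise $S_R(z)\sim Re_0(z)$ as $R\to\infty$. So the times
\[
t_R=\frac{2\pi}{\sqrt{S_R(z)}}-\frac tR
\]
are positive for large $R$ and tend to $0$, while
\[
e^{t_R\vec S_R}z=e^{-(t/R)\vec S_R}z\longrightarrow z' .
\]
Along a subsequence the accompanying translations converge modulo $L$. Thus $\tau(z,\Gamma_\vartheta z')=0$ for some $\vartheta$.

Following $\vec e_0$ forward, we get $\tau(z,\Gamma_\vartheta z)=0$. By translation invariance, $\tau(z,\Gamma_{k\vartheta}z)=0$ for all $k\ge1$. These multiples approximate $-\vartheta$ modulo $L$, so $\tau(z,\Gamma_{-\vartheta}z)=0$. Together with $\tau(\Gamma_{-\vartheta}z,z')=0$, this proves the claim. Hence $e_0$ is free. The same argument with $R\to0$ shows that $d_0$ is free.

\emph{Step 3. Brackets.} Write $\partial=\{e_0,\cdot\}$. Lemma \ref{rel} gives $\partial\ell_1=e_0$, $\partial\ell_2=2e_1$, $\partial h=2eh$ and $\partial d_0=h_3$. Therefore
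\[
\partial^2d_0=2\big(e_2+2\ell_1e_1+(\ell_2+2\ell_1^2)e_0\big),\qquad
\partial^3d_0=12e_0(e_1+\ell_1e_0),\qquad \partial^4d_0=24e_0^3 .
\]
So $S$ is a polynomial in time along $\vec e_0$, while $a,b$ are constant. The flow of $e_0$ is thus complete. By \eqref{Hsplit}, $Q$ has finite cost, and
\[
\partial Q=2(e_1+\nu\ell_1e_0),\qquad \partial^2Q=2(1+\nu)e_0^2 .
\]
By Lemma \ref{cost} d), $\partial Q$ is free. So is $\partial^3d_0$, by b). As $\nu\ne1$, both $e_1$ and $\ell_1$ are free on $\Omega$. The formula for $\partial^2d_0$ now shows that $F=e_2+\ell_2e_0$ is free on $\Omega$. Finally,
\[
\{e_1,F\}=e_1^2+2e_0F-3e_0^2\ell_2 ,
\]
so $\ell_2$ is free on $\Omega$. So are $a=e^q/\beta$ and $b=w+\ell_1/(2\gamma)$.

\emph{Step 4. The line.} Here $q_-$ and $a=e^{q_+}-e^{q_-}$ are free. By d), so is $v=2\{q_-,H\}$. The flow of $v$ shifts $q_-$, so by c) and a) the function $e^{q_-}c$ has cost zero. As $q_-$ is free and constant along $\vec c$, the function $c$ has cost zero too. Hence so has $a+c$. Its flow is periodic, so $a+c$ is free, and so are $c$ and $b=\frac12\{a,c\}$. Next,
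\[
\{a,H\}=K+e^{q_-}b,\qquad \{a,\{a,H\}\}=\tfrac12a^2+e^{q_-}a .
\]
By d), $K$ is free. By \eqref{ids}, $\ell_1$ and $S$ are free on $\Omega$. Since $\{S,\ell_1\}=e_0-d_0$ and $\{e_0-d_0,\ell_1\}=e_0+d_0$, so are $e_0$, $d_0$ and $\ell_2$.

\emph{Step 5. Conclusion.} In both settings $a,b,e_0,d_0,\ell_1,\ell_2$ are free on $\Omega$, and by \eqref{ids} so is $H$. By induction, all $e_{i+1}=\frac12\{e_i,\ell_2\}$ and all $h_{i+3}=\{e_i,d_0\}$ are free there. Every Taylor coefficient of $A$ or $B$ is a smooth function of finitely many of these quantities.
\end{proof}

\begin{lemma}\label{time}
If $z\in\Omega$ and $\tau(z,z')=0$, then $z'\in\overline{\mathcal R_T(z)}$ for every $T>0$.
\end{lemma}
\begin{proof}
Write $z\to_Tz'$ if $z'$ is a limit of points of $\mathcal R_{T_k}(z)$ with $T_k\to T$. These relations compose, and the times add. Since $H$ is free near $z$, we have $z\to_\delta e^{\delta\vec H}z\to_0z$ for all small $\delta>0$. Hence $z\to_{T-\varepsilon}z'$ for $0<\varepsilon<T$. Switch the forces off for the remaining time and let $\varepsilon\to0$.
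\end{proof}

\section{Controllability of the problem}

A \emph{move} replaces $F\in\cE$ by
\[
F(\lambda)\,\frac{1-\lambda/\mu_1}{1-\lambda/\mu_0},\qquad\text{where } F(\mu_0)=0,\quad\im\mu_1<0 .
\]
We first show that the forces can perform every move.

\begin{lemma}\label{move}
Let $z$ be regular, and let $\hat E$ arise from its function $E$ by a move. Then $\hat E$ is the function of a regular state $\hat z$, with the same $q_-,v$ in {\rm(L)}. Moreover $\tau(z,\hat z)=0$, provided in {\rm(C)} that $E$ has at least two zeros.
\end{lemma}
\begin{proof}
Lemma \ref{skl} gives $\{E(\lambda),E(\mu)\}=0$ and
\[
\{E(\lambda),E^\#(\mu)\}=\theta\big(E^\#(\lambda)E(\mu)-E(\lambda)E^\#(\mu)\big).
\]
Let $\mu=\mu(t)$, $t\in[0,1]$, run along the segment from $\mu_0$ to $\mu_1$. Let $\hat E_t$ be the result of moving $\mu_0$ to $\mu(t)$, and put
\[
g(t)=\frac{\dot\mu}{\mu^2\,\overline{\hat E_t(\bar\mu)}} .
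\]
The denominator is nonzero since $\bar\mu\in\C_+$. Let $z(t)$ start at $z$ and follow the time-dependent Hamiltonian $F_t=2\re\big(g(t)E^\#(\mu(t))\big)$. Its field is bounded and Lipschitz on bounded sets. Along $z(t)$,
\[
\partial_tE(\lambda)=g\,\frac{\lambda\mu}{\lambda-\mu}\big(E^\#(\lambda)E(\mu)-E(\lambda)E^\#(\mu)\big),\qquad E^\#(\lambda)=\overline{E(\bar\lambda)} .
\]
This is a closed, locally Lipschitz equation in the space of bounded holomorphic functions on a large disc centred at $0$. The family $\hat E_t$ solves it, because $\hat E_t(\mu)=0$ and $\partial_t\hat E_t=-\lambda\dot\mu\hat E_t/(\mu(\lambda-\mu))$. So $z(t)$ has the function $\hat E_t$ for as long as it exists.

On the subspace where $r=0$ in $(0,\varepsilon)$, the function $E$ does not depend on $s|_{(0,\varepsilon)}$. This subspace is therefore invariant under $\vec F_t$ in both directions of time. Hence $z(t)$ stays regular. By Lemma \ref{weyl} iii), $a+c$ stays bounded, so $z(t)$ exists up to $t=1$. Put $\hat z=z(1)$.

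Under the additional assumption, $z(t)\in\Omega$ by Lemma \ref{weyl} ii). The Taylor series of $E^\#(\mu)$ converges, with its derivatives in $z$, uniformly on bounded sets. So each $F_t$ is free on $\Omega$, by Proposition \ref{free}. Approximating $F_t$ by Hamiltonians which are piecewise constant in $t$, we get $\tau(z,\hat z)=0$.
\end{proof}

Finitely many moves leave almost all zeros in place. The next lemma shows that they are still enough.

\begin{lemma}\label{approx}
Suppose that the function $E$ of a regular state has infinitely many zeros. Let $\cK$ be the closure in $\cE$ of the set of functions obtained from $E$ by finitely many moves. Then $\cK$ contains every polynomial in $\cE$.
\end{lemma}
\begin{proof}
By Hurwitz's theorem, $\cK$ is invariant under moves.

\emph{Step 1. Adding zeros.} Let $F\in\cK$ have zeros $\mu_k\to\infty$, and let $\im\mu<0$. Moving $\mu_k$ to $\mu$ gives functions $F_k$ which tend locally uniformly to $(1-\lambda/\mu)F$. On $\R$ we have $|F_k|\ge\mathrm{const}\,|F|$, with a positive constant independent of $k$. By dominated convergence the limit lies in $\cK$. So $\cK$ contains the product of $F$ with any polynomial in $\cE$.

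\emph{Step 2. Lowering all zeros.} Let $\mu_j$ be the zeros of $E$, and let $\eta>0$. As $E$ has zero type and $E^\#/E$ is bounded in $\C_+$, we have $\sum(1+|\im\mu_j|)/|\mu_j|^2<\infty$. Move $\mu_j$ to $\mu_j-i\eta$ for $j\le k$. By Hadamard's factorization, the resulting functions tend locally uniformly to
\[
E_\eta(\lambda)=E(\lambda+i\eta)/E(i\eta).
\]
On $\R$ their moduli are at least $|E|\prod_{j\ge1}|\mu_j|/|\mu_j-i\eta|$, and this product is positive. Hence $E_\eta\in\cK$.

\emph{Step 3. A lower bound on the real line.} By Lemma \ref{weyl} i), for a large constant $C_0$ the function $g=\log\big(C_0(\lambda+i)E\big)$ is holomorphic and has $\re g\ge1$ in $\{\im\lambda>1\}$. Let $\eta\ge4$ and $\rho=\re g(i\eta)$. Then $\rho=o(\eta)$ as $\eta\to\infty$, since $E$ has zero type. Put
\[
\Psi_\eta(\lambda)=e^{g(\lambda+i\eta)-g(i\eta)}=E_\eta(\lambda)\Big(1+\frac\lambda{i(\eta+1)}\Big).
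\]
By Step 1, $\Psi_\eta\in\cK$. Carath\'eodory's inequality in the disc $|\lambda-i\eta|<3\eta/4$ gives $|g^{(j)}(i\eta)|/j!\le2\rho\,(4/(3\eta))^j$ for $j\ge1$. So $\Psi_\eta\to1$ locally uniformly. Moreover, for some real $\zeta$ with $|\zeta|\le3$,
\[
\log|\Psi_\eta(\eta t)|\ge\rho(\zeta t-11t^2)\quad(|t|\le\tfrac12),\qquad \log|\Psi_\eta(\eta t)|\ge-\rho\quad(t\in\R).
\]
Let $k=\lceil100\rho\rceil$ and $\varepsilon=\zeta\rho/k$, so that $|\varepsilon|\le0.03$. The polynomial
\[
\Theta_\eta(\lambda)=\big(1-(\varepsilon+i)\lambda/\eta\big)^k
\]
lies in $\cE$. It tends to $1$ locally uniformly, since $k=o(\eta)$. We have $\log|\Theta_\eta(\eta t)|=\frac k2\log(1+x)$, where $x=-2\varepsilon t+(1+\varepsilon^2)t^2$.

If $|t|\le\frac12$, then $|x|\le0.6|t|$, and $\log(1+x)\ge x-x^2$ gives
\[
\log|\Theta_\eta(\eta t)|\ge\rho(-\zeta t+30t^2).
\]
If $|t|\ge\frac12$, then $x\ge0.22$, so $\log|\Theta_\eta(\eta t)|\ge\rho$. Hence $|\Psi_\eta\Theta_\eta|\ge1$ on $\R$.

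Let $E_*\in\cE$ be a polynomial. By Step 1, $E_*\Psi_\eta\Theta_\eta\in\cK$. By dominated convergence these functions tend to $E_*$ in $\cE$ as $\eta\to\infty$.
\end{proof}

\begin{lemma}\label{poly}
For $z\in\cZ_k$, the polynomial $E$ has degree $k$ if and only if $r_1\omega_1\cdots\omega_{k-1}\ne0$. In that case $E$ determines $z_1,\dots,z_k$ up to signs. The real and imaginary parts of its nonconstant coefficients are then local coordinates for $(z_1,\dots,z_k)$.
\end{lemma}
\begin{proof}
The coefficient of $\lambda^k$ in $(A,B)^T$ is $\psi=r_1\omega_1\cdots\omega_{k-1}Jz_k$. This gives the first claim. Let $\psi'$ be the coefficient of $\lambda^{k-1}$. Since $\Lambda_k^2=0$, we have $\Lambda_k\psi=0$ and $\Lambda_k\psi'=\psi$. If $\psi\neq0$, then $\psi,\psi'$ form a basis, and $\Lambda_k$ is a smooth function of $E$. Multiply by $I-\lambda\Lambda_k$ and repeat. This gives a smooth local left inverse of a map between spaces of the same dimension $2k$.
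\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
If $u_0$ is a multipeakon, the number of peaks of $u(T)$ is bounded, by Lemma \ref{rigid}. A limit of such profiles satisfies $u=u_{xx}$ outside a finite set. So they are not dense.

Suppose that $u_0$ is not a multipeakon, and let $z$ be the state \eqref{init}. Its function $E$ has infinitely many zeros. Otherwise, being of zero type, it would be a polynomial of some degree $k\ge1$. By Lemmas \ref{poly} and \ref{move} it would then be the function of a regular state in $\cZ_k$. Lemma \ref{weyl} iv), applied to a constant sequence, would show that $u_0$ is a multipeakon. In particular $z\in\Omega$.

Multipeakons are dense in $H^1$, since a function orthogonal to all $G(\cdot-x)$ vanishes. So it suffices to approach a multipeakon $u_*$. Let $z_*$ be a state \eqref{init} for $u_*$. Its function $E_*$ is a polynomial. By Lemmas \ref{approx} and \ref{move} there are regular states $z^k$ with $\tau(z,z^k)=0$ and $E^k\to E_*$ in $\cE$. In (L) we use the free flows of $q_-$ and $v$ to give them the same $q_-,v$ as $z_*$.

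By Lemma \ref{weyl} iv), the profiles of $z^k$ tend to $u_*$ uniformly, and $2H(z^k)\to2H(z_*)=\|u_*\|_{H^1}^2$. By Lemma \ref{time}, $z^k\in\overline{\mathcal R_T(z)}$. Both $H$ and the profile, in the uniform norm, depend continuously on the state. In view of \eqref{energy}, there are therefore solutions $u^k$ with
\[
u^k(T)\to u_*\ \text{uniformly},\qquad \limsup_k\|u^k(T)\|_{H^1}\le\|u_*\|_{H^1}.
\]
Hence $u^k(T)\to u_*$ weakly in $H^1$, and then strongly.
\end{proof}

\section{Exact and time-optimal control of multipeakons}

We use two theorems on analytic control-affine systems with complete flows on a connected manifold. Let $\mathcal L$ be the Lie algebra generated by the drift and the control fields. Let $\mathcal L_0$ be its ideal generated by the control fields.
\begin{itemize}
\item If $\mathcal L_0$ has full rank at a point, the set reachable from that point at any fixed positive time has nonempty interior \cite{SJ}.
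\item If $\mathcal L$ has full rank everywhere and the recurrent points of the drift are dense, the system is controllable with controls in any neighbourhood of zero; see \cite{Bo} and \cite[Chapter 8]{ASa}.
\end{itemize}

A state in $\cP_n$ is regular when $r_1\neq0$. If $r_1=0$, then $\dot r_1=\frac12\bar Xs_1\ne0$. So the unforced flow makes every state regular at once, in both directions of time.

\begin{lemma}\label{rank}
On $\cP_n$, the ideal $\mathcal L_0$ has full rank at regular states, and $\mathcal L$ has full rank everywhere.
\end{lemma}
\begin{proof}
Regular states lie in $\Omega$, by Lemmas \ref{poly} and \ref{weyl} ii). Consider the functions $F$ on $\Omega$ such that $\vec F$ lies in the $C^\infty(\Omega)$-module generated by $\mathcal L_0$. This class contains the forced positions. It is closed under smooth functions, Poisson brackets, and the bracket with $H$.

In (C) it contains $w=\{q,H\}/\gamma$. By \eqref{Hsplit} it contains $e_0$ and $d_0$, which are linear combinations of $\{w,H\}$ and $\{w,\{w,H\}\}$, and hence also $\{e_0,Q\}$. In (L) it contains $a$, $v$, $c=-2e^{-q_-}\{v,H\}$, $b$ and $K$. The remaining parts of Steps 3--5 of Proposition \ref{free} use only brackets and smooth functions. So the class contains the coefficients of $A$ and $B$, and by Lemma \ref{poly} it contains a system of local coordinates. Their Hamiltonian fields span the tangent space. Finally, by analyticity the rank of $\mathcal L$ is constant along the unforced flow.
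\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
i) Using short unforced arcs at both ends, we may assume that $z$ and $z'$ are regular. Apply Lemma \ref{rank} and \cite{SJ} to the reversed system. This gives a nonempty open set $O$ of states which can be steered to $z'$ in time $T/2$.

Choose a regular $z''\in O$. The polynomials $E$ of $z$ and $z''$ have the same degree, so they are connected by finitely many moves. By Lemmas \ref{move} and \ref{poly}, and the freeness of $q_-,v$ in (L), we have $\tau(z,z'')=0$ for a suitable choice of signs in $z''$. By Lemma \ref{time}, $\mathcal R_{T/2}(z)$ meets $O$. This proves i), and shows that $\cP_n$ is connected.

ii) In (C), the unforced flow preserves $H$ and Lebesgue measure. Modulo $\Gamma_{L\mathbb Z}$ we may take $1\le a\le e^L$, and $\beta ac\le2H$. So the sublevel sets of $H$ have finite measure. By Poincar\'e's theorem the recurrent points are dense. Lemma \ref{rank} and \cite{Bo} give controllability with $|f|\le\alpha$.

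In (L), take as the drift the motion under the forces $f_-=-f_+=\alpha/2$. Its Hamiltonian is $H+\frac\alpha2(q_+-q_-)$. Pass to the quotient by all translations, with coordinates $(v,e^{-q_-/2}r,e^{q_-/2}s)$. There the drift preserves Lebesgue measure, and the sublevel sets of its Hamiltonian are bounded. As before, the quotient system is controllable with $|f_\pm|\le\alpha$.

It remains to show that the semigroup $\Sigma$ of those $\vartheta$ for which $\Gamma_\vartheta z$ is reachable from $z$, under this bound, is all of $\R$. By Lemma \ref{rank} and Krener's theorem \cite[Chapter 8]{ASa}, the reachable set of $z$ contains a nonempty open set. A control which steers one of its points to a translate of $z$ maps it onto a neighbourhood of that translate. So $\Sigma$ contains an interval, hence a half-line. Let $\vartheta\neq0$ lie far out on this half-line.

The system is invariant under $(t,s,v)\mapsto(-t,-s,-v)$. Hence some state $\bar z$ can be steered to $\Gamma_{-\vartheta}\bar z$. Go from $z$ to a translate of $\bar z$, repeat this loop $k$ times, and return to a translate of $z$. We obtain $\vartheta_0-k\vartheta\in\Sigma$ for a fixed $\vartheta_0$ and all $k\ge1$. Adding the half-line gives $\Sigma=\R$.

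In both settings the system is affine in the forces, which take values in a compact convex set. By the proof of Proposition \ref{weak}, trajectories from $z$ stay in a compact subset of $\cZ_k$ on bounded time intervals. Filippov's theorem \cite[Chapter 10]{ASa} gives a time-optimal control.
\end{proof}

\begin{rem}
In particular, arbitrarily weak forces make any chosen pair of neighbouring peaks collide, at any chosen place. Unlike \cite{CD}, we let the two forces on the line be independent, and we do not identify the time-optimal control.
\end{rem}

\begin{thebibliography}{99}
\bibitem{ASa} A. Agrachev, Yu. Sachkov, \emph{Control Theory from the Geometric Viewpoint}, Springer, 2004.
\bibitem{AS} A. Agrachev, A. Sarychev, Navier--Stokes equations: controllability by means of low modes forcing, J. Math. Fluid Mech. 7 (2005), 108--152.
\bibitem{BSS} R. Beals, D. Sattinger, J. Szmigielski, Multipeakons and the classical moment problem, Adv. Math. 154 (2000), 229--257.
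\bibitem{Bo} B. Bonnard, Contr\^olabilit\'e des syst\`emes non lin\'eaires, C. R. Acad. Sci. Paris 292 (1981), 535--537.
\bibitem{dB} L. de Branges, \emph{Hilbert Spaces of Entire Functions}, Prentice-Hall, 1968.
\bibitem{BC} A. Bressan, A. Constantin, Global conservative solutions of the Camassa--Holm equation, Arch. Ration. Mech. Anal. 183 (2007), 215--239.
\bibitem{CH} R. Camassa, D. Holm, An integrable shallow water equation with peaked solitons, Phys. Rev. Lett. 71 (1993), 1661--1664.
\bibitem{CDM} S. Chowdhury, R. Dutta, D. Mondal, Global approximate controllability of the Camassa--Holm equation by a finite dimensional force, arXiv:2403.13075.
\bibitem{CD} T. Cie\'slak, B. Das, Time-optimal control of a two-peakon collision, arXiv:2105.10343.
\bibitem{EG} J. Eckhardt, K. Grunert, A Lagrangian view on complete integrability of the two-component Camassa--Holm system, arXiv:1605.05865.
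\bibitem{EK} J. Eckhardt, A. Kostenko, The inverse spectral problem for indefinite strings, Invent. Math. 204 (2016), 939--977.
\bibitem{FT} L. Faddeev, L. Takhtajan, \emph{Hamiltonian Methods in the Theory of Solitons}, Springer, 1987.
\bibitem{Gl} O. Glass, Controllability and asymptotic stabilization of the Camassa--Holm equation, J. Differential Equations 245 (2008), 1584--1615.
\bibitem{HR} H. Holden, X. Raynaud, Global conservative multipeakon solutions of the Camassa--Holm equation, J. Hyperbolic Differ. Equ. 4 (2007), 39--64.
\bibitem{JK} V. Jurdjevic, I. Kupka, Polynomial control systems, Math. Ann. 272 (1985), 361--368.
\bibitem{KPS} B. Kazandjian, E. Pozzoli, M. Sigalotti, Orbits and attainable Hamiltonian diffeomorphisms of mechanical Liouville equations, arXiv:2509.24960.
\bibitem{Lee} J. M. Lee, Global Lagrangian solutions of the Camassa--Holm equation, arXiv:1710.05484.
\bibitem{Le} J. Lenells, The Hunter--Saxton equation describes the geodesic flow on a sphere, J. Geom. Phys. 57 (2007), 2049--2064.
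\bibitem{MNR} L. Mertz, V. Nersesyan, M. Rissel, Controllability and exponential mixing in singular interacting particle systems, arXiv:2607.08435.
\bibitem{Re} C. Remling, \emph{Spectral Theory of Canonical Systems}, De Gruyter, 2018.
\bibitem{Sa} A. Sarychev, Controlling multiparticle system on a line, I and II, arXiv:0809.2365 and arXiv:0812.0997.
\bibitem{Va} K. Vaninsky, Equations of Camassa--Holm type and Jacobi elliptic coordinates, arXiv:math-ph/0303063.
\end{thebibliography}

\end{document}
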